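# Sharp overshoot and settling time in bearing leader-follower formation control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case transient of the bearing leader-follower control law of Tang, Cunha, Hamel and Silvestre for double integrators in three dimensions. The desired formation is bearing persistently exciting (PE), with neighbor distances bounded above and away from zero. The gains are constant and range over a set containing those of the original design. Let $\ell$ be the largest number of agents with two or more neighbors on a directed path of the sensing graph, and let $\alpha=(3/2)^\ell$. From almost every initial error of size at most $R$, with $R\ge1$, the error remains $O(R^{\alpha})$ and settles in time $O(R^{2\alpha})$. For every leader-follower graph and all such gains, suitable desired formations attain both orders as $R\to\infty$. On an explicit $n$-agent graph with $\ell=n-3$, one periodic rigid motion attains them for a fixed positive fraction of the initial errors. Deleting edges from this graph until it is a tree reduces the two orders to $O(R)$ and $O(R^2)$.

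## 1 Introduction

Bearing-based control lets a group of vehicles hold a formation without measuring distances. For static targets, bearing rigidity gives convergence up to scale on undirected graphs (Zhao and Zelazo, 2016) and on leader-first follower graphs (Trinh et al., 2019). Shi and Zelazo (2025) add forward edges to the latter and report faster convergence. When the desired bearings vary in time, persistence of excitation can replace rigidity and also fixes the scale. Tang et al. (2021) prove this for double integrators on every acyclic graph with a spanning tree, and Tang et al. (2022) treat undirected graphs. Bouazza et al. (2026) introduce time-varying matrix gains in order to prescribe the convergence rate.

The recovery from a large error is less well understood. For an initial error of size $R$, the analysis of Tang et al. (2021) gives the first follower a rate of order $R^{-2}$. Their Proposition 1 then loses a factor of two at each further agent, with the directed path as the extreme case. That proposition takes the rates of the unforced subsystems as given. These rates depend on how far the agents stray during the transient, which is not estimated. The authors assume that no collision or occlusion occurs, and they leave semi-global stability for future work.

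In this paper we find the exact worst-case order of the transient for their control law, on every leader-follower graph. Call an agent *branching* if it has at least two neighbors. Let $\ell$ be the largest number of branching agents on a directed path, and put $\alpha=(3/2)^\ell$. For the bounded, uniformly PE desired formations of Definition 2 and the gains of Assumption 1, we prove the following.

1. From almost every initial error of size at most $R$, with $R\ge1$, the error is $O(R^\alpha)$. After a time $O(R^{2\alpha})$ it decays exponentially at a rate independent of $R$ (Theorem 1).
2. For every graph and all such gains, neither exponent can be lowered (Theorem 2).
3. For every $\ell\ge1$, there is a graph on which both orders occur for a fixed periodic rigid motion and a positive fraction of the initial errors (Theorem 3 and Example 1).

Thus trees, including the directed path, have the smallest exponents. Each branching agent along a path raises the worst settling time to the power $3/2$, giving $R^2,R^3,R^{9/2},R^{27/4},\dots$ This is a form of peaking in a nonlinear cascade (Sussmann and Kokotović, 1991), here with fixed gains and a bounded bearing feedback. It differs from linear string instability (Seiler et al., 2004), in which the error remains proportional to its cause when the number of agents is fixed. We know of no earlier sharp bounds of this kind for bearing formations.

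Section 2 fixes the notation and Section 3 derives the error dynamics. Section 4 proves the upper bound and Section 5 the matching lower bound. Section 6 treats periodic formations and Section 7 concludes. Three technical lemmas are proved in the appendix.

## 2 Preliminaries

For $z\in\mathbb R^3\setminus\{0\}$, write $\hat z=z/\|z\|$ and $\pi_z=I-\hat z\hat z^\top$. Splitting two vectors $v,v'$ along $z$ and $z^\perp$ gives
$$\|v\times v'\|\le\|\pi_zv\|\,\|v'\|+\|v\|\,\|\pi_zv'\|.\tag{1}$$
A *unit circular motion* is a unit vector $\nu(t)$ that rotates in a fixed plane at unit angular speed. For constant vectors $v,v'$ with $\|v\|=1$,
$$\int_0^{2\pi}\|v\times(v'+\nu(t))\|^2dt\ge\int_0^{2\pi}\|v\times\nu(t)\|^2dt\ge\pi.\tag{2}$$
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the graph and the gains, but never on $R$.

### 2.1 Graph theory

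A *leader-follower graph* has agents $1,\dots,n$, with $n\ge2$, and neighbor sets $\mathcal N_1=\varnothing$ and $\varnothing\ne\mathcal N_i\subseteq\{1,\dots,i-1\}$ for $i\ge2$. Its edges are the pairs $(i,j)$ with $j\in\mathcal N_i$. Put $m_i=|\mathcal N_i|$, and write $\operatorname{av}_j$ for the average over $j\in\mathcal N_i$.

**Definition 1.** Set $\ell_1=0$ and, for $i\ge2$,
$$\ell_i=\max_{j\in\mathcal N_i}\ell_j+\begin{cases}0,&m_i=1,\\1,&m_i\ge2,\end{cases}\qquad \alpha_i=(3/2)^{\ell_i}.$$
The *branching depth* of the graph is $\ell=\max_i\ell_i$, and $\alpha=(3/2)^\ell$.

We number the agents so that $\ell_i$ is nondecreasing. This is compatible with the condition on the neighbor sets, and it gives $\alpha_n=\alpha$.

### 2.2 Admissible desired formations

Let $p_i,p_i^*\in\mathbb R^3$ be the actual and desired positions. Put $r_{ij}=p_i-p_j$ and $r_{ij}^*=p_i^*-p_j^*$.

**Definition 2.** A $C^2$ desired formation $p^*$ is *$B$-admissible* if, for all $t\ge0$,

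- $\|\ddot p_i^*\|\le B$ for every agent;
- $B^{-1}\le\|r_{ij}^*\|\le B$ and $\|\dot r_{ij}^*\|\le B$ on every edge;
- every follower $i$ satisfies the PE condition
$$\int_t^{t+B}\sum_{j\in\mathcal N_i}\pi_{r_{ij}^*(\tau)}\,d\tau\ge B^{-1}I.\tag{3}$$

It is *admissible* if it is $B$-admissible for some $B$.

This is Assumption 1 of Tang et al. (2021), together with the bounds on the desired distances that their proofs use.

## 3 The closed loop

Each agent obeys $\ddot p_i=u_i$. With $\pi_{ij}=\pi_{r_{ij}}$, the control law of Tang et al. (2021) reads
$$u_i=\ddot p_i^*+\sum_{j\in\mathcal N_i}\big[k_{p_i}\pi_{ij}r_{ij}^*-k_{d_i}(\dot r_{ij}-\dot r_{ij}^*)\big].\tag{4}$$

**Assumption 1.** The gains are positive constants with $k_{p_i}<m_ik_{d_i}^2$.

The original design requires $k_{p_i}<4/m_i-4/(k_{d_i}^2m_i^3)$. This implies Assumption 1 by the arithmetic-geometric mean inequality.

Define the errors $e_i=r_{i1}-r_{i1}^*$, so that $e_1=0$. Put
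$$x_i=(e_i,\dot e_i),\qquad x_{[i]}=(x_2,\dots,x_i),\qquad x=x_{[n]}.$$
Each $x_{[i]}$ evolves independently of the later agents. A solution is *regular* if no two agents ever coincide and no three are ever collinear, so that there is no collision or occlusion. By Lemma A.1, almost every initial error gives a regular solution.

**Problem 1.** Among regular solutions with $\|x(0)\|\le R$, find the worst-case order in $R$ of the *overshoot* $\sup_t\|x(t)\|$ and of the *settling time* $\sup\{t:\|x(t)\|>1\}$.

Put $d_i=m_ik_{d_i}$ and $\kappa_i=k_{p_i}/k_{d_i}$, so that Assumption 1 says $\kappa_i<d_i$. Introduce
$$\bar e_i=\operatorname{av}_je_j,\qquad h_{ij}=e_j-\bar e_i,\qquad w_i=\dot e_i/d_i,\qquad y_i=e_i-\bar e_i+w_i,$$
$$s_{ij}=\pi_{ij}r_{ij}^*=-\pi_{ij}(e_i-e_j).\tag{5}$$
The map $x_{[i]}\mapsto(y_j,w_j)_{2\le j\le i}$ is a linear isomorphism. The closed loop becomes
$$\dot y_i=\kappa_i\operatorname{av}_js_{ij},\qquad \dot w_i=-d_iw_i+\dot{\bar e}_i+\dot y_i,\tag{6}$$
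and the relative positions are
$$r_{ij}=y_i-h_{ij}-w_i+r_{ij}^*.\tag{7}$$
Since $r_{ij}^\top s_{ij}=0$, it follows that
$$\tfrac12\tfrac{d}{dt}\|y_i\|^2=\kappa_i\operatorname{av}_j\big[(h_{ij}+w_i)^\top s_{ij}-\|s_{ij}\|^2\big].\tag{8}$$

The velocity equations in (6) form a stable triangular linear system with bounded input. If the desired edge lengths among agents $1,\dots,i$ are at most $B$ on $[t_0,t]$, then
$$\|\dot e_i(t)\|\le C\Big(B+\exp(-c(t-t_0))\max_{j\le i}\|\dot e_j(t_0)\|\Big),\tag{9}$$
with $c,C$ depending only on the graph and the gains.

Identity (8) suggests the exponent. If $m_i=1$, then $h_{ij}=0$ and $\|y_i\|^2$ changes at a bounded rate, so an error of size $D$ lasts for a time of order $D^2$. A branching agent whose neighbors are a distance $D$ apart can gain $\|y_i\|^2$ at a rate of order $D$ during that time. It then reaches a distance $D^{3/2}$.

## 4 The upper bound

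**Theorem 1.** Consider a leader-follower graph, gains satisfying Assumption 1, and a $B$-admissible desired formation. There are $c,C>0$, depending only on the graph, the gains and $B$, with the following property. For every regular solution, every $t_0\ge0$ and every follower $i$, put $R=\max\{1,\|x_{[i]}(t_0)\|\}$. Then
$$\|x_{[i]}(t)\|\le CR^{\alpha_i-1}\|x_{[i]}(t_0)\|\qquad\text{for }t\ge t_0,$$
$$\|x_{[i]}(t)\|\le\min\{1,\|x_{[i]}(t_0)\|\}\exp(-c(t-t_0))\qquad\text{for }t\ge t_0+CR^{2\alpha_i}.$$

**Proof.** We use a quadratic Lyapunov function and a PE window argument, as do Tang et al. (2021), following Loría and Panteley (2002). In addition, we track the size of the coupling terms. Put
$$V_i=\tfrac12(\|y_i\|^2+\|w_i\|^2),\quad W_i=\|w_i\|^2+\sum_{j\in\mathcal N_i}\|s_{ij}\|^2,\quad \Psi_i=\sum_{j\in\mathcal N_i}\min\{\|h_{ij}\|,\|h_{ij}\|^2\}.$$
By (6) and (8),
$$\dot V_i=\operatorname{av}_j\big[-\kappa_i\|s_{ij}\|^2+2\kappa_iw_i^\top s_{ij}-d_i\|w_i\|^2+\kappa_ih_{ij}^\top s_{ij}\big]+w_i^\top\dot{\bar e}_i.$$
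The first three terms form a negative definite quadratic form, because $\kappa_i<d_i$. We bound $h_{ij}^\top s_{ij}$ by Young's inequality when $\|h_{ij}\|\le1$, and by $B\|h_{ij}\|$ otherwise. This gives
$$\dot V_i\le-cW_i+C\big(\|\dot{\bar e}_i\|^2+\Psi_i\big).\tag{10}$$

Next, $\|r_{ij}^*\times r_{ij}\|=\|s_{ij}\|\|r_{ij}\|$. Together with (7), this yields
$$\|r_{ij}^*\times y_i\|\le C\big[(1+\|y_i\|)\|s_{ij}\|+\|w_i\|+\|h_{ij}\|\big].$$
Let $\eta=y_i/(1+\|y_i\|)$. Since $\|\eta\|\le1$ and $\|\dot\eta\|\le\|\dot y_i\|$,
$$\|\pi_{r_{ij}^*}\eta\|^2\le C(W_i+\Psi_i),\qquad\|\dot\eta\|^2\le CW_i.$$
Apply (3) to the fixed vector $\eta(t)$, and compare it with $\eta(\tau)$ for $\tau\in[t,t+B]$. We obtain
$$\min\{1,\|y_i(t)\|^2\}\le4\|\eta(t)\|^2\le C\int_t^{t+B}(W_i+\Psi_i)\,d\tau.\tag{11}$$

Define $J_1=0$ and
$$J_i=\sup_{t\ge t_0}\|x_{[i]}\|^2+\int_{t_0}^\infty\Big(\sum_{j=2}^i\|w_j\|^2+\min\{1,\|x_{[i]}\|^2\}\Big)dt.$$
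Integrating (10) and (11) gives
$$J_i\le C\Big(\|x_{[i]}(t_0)\|^2+J_{i-1}+\int_{t_0}^\infty\Psi_i\,dt\Big).$$
If $m_i=1$, then $\Psi_i=0$. Otherwise let $k=\max\mathcal N_i$, so that $\alpha_i=\frac32\alpha_k$ and $\|h_{ij}\|\le C\|x_{[k]}\|$. The identity $\min\{s,s^2\}=\max\{1,s\}\min\{1,s^2\}$ gives
$$\int_{t_0}^\infty\Psi_i\,dt\le C\big(1+J_k^{1/2}\big)J_k.$$
By induction on $i$,
$$J_i\le CR^{2\alpha_i-2}\|x_{[i]}(t_0)\|^2.\tag{12}$$
This proves the first estimate.

If $\|x_{[i]}(t_0)\|\le1$, the integral in (12) shows that the norm halves within a bounded time. Restarting (12) at successive halving times gives exponential decay with uniform constants. For a larger initial error, the same integral shows that the unit ball is entered within a time $CR^{2\alpha_i}$. The second estimate follows after adjusting $c$ and $C$. ∎

**Remark 1.** On a tree, $\alpha=1$. Since $h_{21}=0$, equations (8) and (9) show that the first follower needs a time of order $R^2$ to remove a position error of size $R$ when its initial velocity error is bounded. Hence, on a tree, the worst settling time has order exactly $R^2$ for every admissible formation.

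## 5 The lower bound for every graph

We build a desired formation that passes a large error along a directed path and amplifies it at each branching agent. Throughout this section, Assumption 1 holds, $R$ is large and $D_i=R^{\alpha_i}$.

**Phases and transitions.** A *wheel* $q(t)$ places the agents at equally spaced points of a unit circle centered at the origin, and rotates them along it at unit speed. Its plane is arbitrary.

Our formations consist of *phases* of length at least $2\pi$, separated by *transitions* of unit length. Desired positions, velocities and accelerations stay bounded, and all desired distances stay bounded below. During a phase, each $r_{ab}^*$ with $a\ne b$ has the form
$$\text{constant}+\varrho\,\nu(t)+\text{a remainder of norm at most }\varrho/4,\tag{13}$$
where $\nu$ is a unit circular motion and $\varrho\ge c$. Every window of length $4\pi+1$ contains a full period of some phase. By (2), such a formation is admissible.

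Any two phases can be joined by a transition whose bounds depend only on those of the phases. This follows by compactness, since the configurations of distinct points in $\mathbb R^3$ form a connected open set. By (6) and (9), a transition changes the errors by $O(1)$ when the initial velocity errors are bounded. A formation defined up to some time is understood to be continued by a wheel.

**Choice of solution.** Extending a formation may destroy the regularity of the solution under consideration. By Lemma A.1 and continuous dependence, we can then replace it by a regular solution that is arbitrarily close to it up to the current time. All our inequalities leave room for this, and we do it without further mention.

We start from a wheel and any state with
$$\|x\|<R,\qquad\|\dot e_a\|<v_0,\qquad\|y_a\|>c_0R\qquad(a\ge2).\tag{14}$$
Here $v_0=1+2C$, with $C$ from (9). The constant $c_0>0$ is small enough that some state satisfies $\|x\|<R/2$, $\dot e_a=0$ and $\|y_a\|>2c_0R$ for all $a\ge2$.

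Say that agent $i$ is *reached* if some $B$-admissible formation of the above kind brings the solution to $\|y_i\|\ge cD_i$. The constants $B,c$ must be independent of $R$ and of the state in (14). Every follower with $\ell_i=0$ is reached at the start.

For any follower $k$, we have $h_{kj}=0$ if $m_k=1$, and $h_{kj}=O(D_k^{2/3})$ by Theorem 1 otherwise. By (7) and (9), as $R\to\infty$,
$$\pi_{kj}=\pi_{y_k}+o(1)\quad\text{for all }j\in\mathcal N_k,\text{ as long as }\|y_k\|\ge cD_k.\tag{15}$$

In the next two proofs, a large constant $\Lambda$ is fixed before $R$ tends to infinity. The constants in $O(\cdot)$ do not depend on $\Lambda$, whereas $c_\Lambda$ may.

### 5.1 A follower with one neighbor

**Lemma 1.** If $\mathcal N_i=\{k\}$ with $k\ge2$, and agent $k$ is reached, then agent $i$ is reached.

**Proof.** Put $D=D_k=D_i$, and start at a time when $\|y_k\|\ge cD$. Let $z$ be the value of $\hat y_k$ at that time, and let $\nu$ be a unit circular motion in $z^\perp$. Define
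$$\zeta=\frac1{\kappa_kd_k}\Big(\frac d{dt}+d_k\Big)\Big(\frac d{dt}+d_i\Big)\nu,$$
which is a circular motion of nonzero radius in $z^\perp$. Pass to the formation
$$p_k^*=\Lambda\zeta,\qquad p_i^*=\Lambda\zeta+\nu-\sigma z,\qquad p_a^*=q_a\quad(a\ne i,k),$$
where $\sigma\in[-3,3]$ is initially zero. For large $\Lambda$, the desired distances are bounded below, and (13) holds whenever $\sigma$ is constant.

The desired positions of agents $1,\dots,k$ are periodic with zero mean. By Lemma A.2, $y_k$ moves by at most $D/\Lambda$ during a time $c_\Lambda D^2$. During that time, (15) gives $\pi_{kj}=\pi_z+O(1/\Lambda)$, and hence
$$\dot y_k=\kappa_k\Lambda\zeta+O(1),\qquad\dot y_i=O(1).$$
After a waiting time independent of $R$, (9) gives $\dot{\bar e}_k=O(1)$. Then (6) reads
$$\dot w_k+d_kw_k=\kappa_k\Lambda\zeta+O(1),\qquad\dot w_i+d_iw_i=d_kw_k+O(1).$$
After a further such waiting time, the choice of $\zeta$ gives $w_i=\Lambda\nu+O(1)$.

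Now move $\sigma$ to $3$ or $-3$ in unit time, and put $Y=y_i-\Lambda\sigma z$. Choose the sign so that $\|Y\|\ge2\Lambda$ at the end of this transition. With $\beta=\nu-\sigma z$, equation (7) gives
$$r_{ik}^*=\beta,\qquad r_{ik}=Y-\Lambda\big(\beta+O(1/\Lambda)\big).$$
By Lemma A.3, as long as $\|Y\|\ge\Lambda$,
$$\tfrac d{dt}\|Y\|^2\ge c\Lambda\|\hat Y\times\beta\|^2-C.$$

Over one period, $Y$ varies by $O(1)$ and $\hat Y$ by $O(1/\Lambda)$. By (2), for large $\Lambda$, the quantity $\|Y\|^2$ increases by at least $1$ in each period. In particular, $\|Y\|$ never falls to $\Lambda$. After a time $c_\Lambda D^2$, we have $\|y_i\|\ge c_\Lambda D$. ∎

### 5.2 A branching follower

For static targets, a configuration with reversed bearings is an unstable equilibrium (Zhao and Zelazo, 2016; Shi and Zelazo, 2025). The next proof keeps agent $i$ exposed to such a reversal for a long time, without changing the errors of its neighbors.

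**Lemma 2.** If $m_i\ge2$ and agent $k=\max\mathcal N_i$ is reached, then agent $i$ is reached.

**Proof.** Put $D=D_k$, so that $D_i=D^{3/2}$. Fix $j\in\mathcal N_i$ with $j<k$.

*Step 1: separating two neighbors.* Start at a time when $\|y_k\|\ge cD$, and take a unit vector $v\perp y_k$. Pass to $p_k^*=q_k+8v$ and $p_a^*=q_a$ for $a\ne k$.

For a time $cD$, the vector $y_k$ moves by at most a tenth of its initial length. By (15), $v^\top\pi_{ka}v\ge\frac12$ for $a\in\mathcal N_k$. Since $\|q_k-q_a\|\le2$, equation (6) gives $v^\top\dot y_k\ge2\kappa_k$. Meanwhile, the errors $e_a$ with $a<k$ move by $O(\sqrt D)$, by Lemma A.2.

Thus $e_k-e_j$ changes by at least $cD$. At the beginning or at the end of this phase,
$$\|e_k-e_j\|\ge cD.$$
We continue from that time.

*Step 2: the reversed formation.* For $a\le k$, let $\xi_a$ be the current value of $e_a$. Theorem 1 gives $\|\xi_a\|\le CD$. Let $\bar\xi$ be the average of $\xi_a$ over $a\in\mathcal N_i$. Take a unit vector $v'\perp\xi_k-\xi_j$, and put
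$$\xi_*=\xi_k\pm2Dv',\qquad Y=y_i+\bar\xi-\xi_*.$$
Choose the sign so that currently $\|Y\|\ge2D$. The vectors $\beta_a=(\xi_a-\xi_*)/D$ satisfy
$$\|\beta_a\|\le C,\qquad\|\beta_k\times\beta_j\|\ge c.\tag{16}$$

Set $\xi_a=\xi_*$ for $a>k$. Choose a unit vector $z$ such that
$$|z^\top(\xi_a-\xi_b)|\ge n^{-2}\|\xi_a-\xi_b\|\quad\text{for all }a,b.\tag{17}$$
Such a vector exists because each pair excludes at most a fraction $n^{-2}$ of the sphere.

Pass to a wheel $q$ in $z^\perp$. Let $e_a^q$, $a\le k$, be the errors that would result from keeping this wheel. By Lemma A.2, $\|e_a^q-\xi_a\|<D/\Lambda^2$ for a time $c_\Lambda D^2$. On that interval, use instead
$$p_a^*=(1-\lambda)q_a-\lambda e_a^q\quad(a\le k),\qquad p_a^*=q_a-\lambda\xi_*\quad(a>k).\tag{18}$$
Here $\lambda(t)$ is zero for one period, rises smoothly to $\Lambda/D$ in unit time, and then stays constant.

For every $a$, we have $p_a^*=q_a-\lambda\xi_a+O(1/\Lambda)$. By (17), the distance from $q_a-q_b$ to $\mathbb R(\xi_a-\xi_b)$ is at least $n^{-2}\|q_a-q_b\|$. For large $\Lambda$, the desired distances are therefore bounded below, and (13) holds whenever $\lambda$ is constant. The positions (18) and their first two derivatives are bounded independently of $R$. Hence the formation is admissible, uniformly in $R$.

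For $a\le k$,
$$p_a^*+e_a^q=(1-\lambda)(q_a+e_a^q).$$
So the errors $e^q$ produce the same bearings under (18) as under the wheel. By the second expression in (5), the error dynamics depend on $p^*$ only through the bearings. Therefore $e^q$ also solves the equations of agents $1,\dots,k$ under (18). A sufficiently close regular solution of the whole system satisfies $\|e_a-\xi_a\|<D/\Lambda^2$ for $a\le k$ throughout the interval.

*Step 3: growth.* Once $\lambda=\Lambda/D$, equations (7) and (18) give, for $a\in\mathcal N_i$,
$$r_{ia}^*=\Lambda\big(\beta_a+O(1/\Lambda)\big),\qquad r_{ia}=Y-D\big(\beta_a+O(1/\Lambda)\big).$$
By (1) and (16), $\|\hat Y\times\beta_k\|^2+\|\hat Y\times\beta_j\|^2\ge c$. For large $\Lambda$, Lemma A.3 yields
$$\tfrac d{dt}\|Y\|^2\ge cD\quad\text{whenever }\|Y\|\ge D.$$
The condition $\|Y\|\ge D$ holds at the start of this phase, and hence throughout it. After a time $c_\Lambda D^2$, we have $\|Y\|^2\ge c_\Lambda D^3$. Since $y_i=Y+O(D)$, agent $i$ is reached. ∎

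### 5.3 The $n$-agent system

**Theorem 2.** For every leader-follower graph and all gains satisfying Assumption 1, there are $B,c>0$ with the following property. For every sufficiently large $R$, some $B$-admissible desired formation has a regular solution with $\|x(0)\|\le R$ and
$$\|x(t)\|\ge cR^{\alpha}\quad\text{throughout a time interval of length }cR^{2\alpha}.\tag{19}$$
Moreover, a single $B$-admissible formation has such solutions for an unbounded sequence of values of $R$.

**Proof.** Followers with $\ell_i=0$ are reached. If $\ell_i\ge1$, then $\max\mathcal N_i\ge2$, and Lemma 1 or Lemma 2 applies. By induction, agent $n$ is reached. Now pass to a wheel. By Lemma A.2, $\|y_n\|\ge cD_n$ for a further time $cD_n^2$. This proves (19).

For the last assertion, suppose that the formation has been defined up to some time and ends with a wheel. By (9), we can keep this wheel until a time $t_0$ at which every regular solution with $\max_a\|\dot e_a(0)\|<1$ satisfies $\max_a\|\dot e_a(t_0)\|<v_0$.

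Choose $R$ much larger than $t_0$, and a regular solution with
$$\|x(0)\|<R/2,\qquad\|\dot e_a(0)\|<1,\qquad\|y_a(0)\|>2c_0R\qquad(a\ge2).$$
Its state changes by $O(t_0)$ on $[0,t_0]$, so (14) holds at $t_0$. Run the construction from that time. Its constants do not depend on the past, and small changes of the state at $t_0$ correspond to small changes at time zero.

Repeating this defines one admissible formation on $[0,\infty)$. A final application of Lemma A.1 makes each of the chosen solutions regular for it. ∎

**Corollary 1.** Fix the graph, the gains and $B$ as in Theorem 2. Consider estimates
$$\|x(t)\|\le M(R)\exp(-b(R)t)\,\|x(0)\|,\qquad b(R)>0,$$
valid for all $B$-admissible formations and all regular solutions with $\|x(0)\|\le R$, where $R$ is large. Such an estimate holds with $M=CR^{\alpha-1}$ and $b=cR^{-2\alpha}$. Every such estimate has $M\ge cR^{\alpha-1}$. If $M$ grows at most polynomially, then $b=O(R^{-2\alpha}\log R)$.

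**Proof.** The first assertion follows from Theorem 1. For the others, evaluate the estimate at the end of the interval in (19). ∎

**Remark 2.** In this uniform sense, the rate $b_2=R^{-2}$ of the first follower becomes $b_2^{(3/2)^\ell}$ for the whole formation. This does not contradict Proposition 1 of Tang et al. (2021), which is conditional on the rates of the unforced subsystems.

## 6 A fixed periodic formation

The formations of Section 5 are adapted to the solution. We now show that the same orders occur for a fixed periodic motion and a large set of initial errors. For $n\ge4$, consider the graph
$$\mathcal N_2=\mathcal N_3=\{1\},\qquad\mathcal N_i=\{2,i-1\}\quad(4\le i\le n).\tag{20}$$
It has $\ell_i=i-3$ for $i\ge3$. Given a periodic desired formation and $i\ge3$, let $a_i$ and $b_i$ be the time averages of $\operatorname{av}_jr_{ij}^*$ and of $r_{i2}^*$, respectively.

**Theorem 3.** Consider the graph (20), gains satisfying Assumption 1, and a periodic admissible formation with $a_3,\dots,a_n\ne0$ and
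$$a_{i-1}^\top\pi_{a_i}b_{i-1}<0\qquad(4\le i\le n).\tag{21}$$
There are $c>0$ and a nonempty open subset $\Omega$ of the unit ball such that, for all large $R$, every regular solution with $x(0)\in R\Omega$ satisfies (19) with $\alpha=(3/2)^{n-3}$.

**Proof.** Choose $\varepsilon_n,\varepsilon_{n-1},\dots,\varepsilon_2>0$ in this order, each sufficiently small in terms of the preceding ones. In this proof, $c,C$ and $O(\cdot)$ do not depend on these numbers. The constants implicit in $\lesssim$ and $\gtrsim$ may depend on them, but not on $R$.

Put $\theta_i=\varepsilon_i\varepsilon_{i+1}\cdots\varepsilon_n$ and
$$\Omega=\big\{x:\ \|x\|<1,\ \ \|x_2\|<\theta_2,\ \ \|y_i-\theta_i\hat a_i\|<\theta_2\ \text{ for }i\ge3\big\}.$$
This set is open and nonempty. Let $x(0)\in R\Omega$ and $t_0=\sqrt R$. By (9), the velocity errors are $O(1)$ from time $t_0$ on. By (6),
$$\|y_i(t_0)-\theta_iR\,\hat a_i\|\le2\theta_2R\qquad(i\ge3).\tag{22}$$

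Write $\rho_i=\|y_i\|$, $E_i=e_i-e_2$ and $D_i=R^{\alpha_i}$. Put $H_3=1+\|e_2\|$, and $H_i=1+\|E_{i-1}\|$ for $i\ge4$. For $t\ge t_0$, $i\ge3$ and $j\in\mathcal N_i$, the definition of $y_i$ and equations (7) and (8) give
$$E_i=y_i+O(H_i),\qquad r_{ij}=y_i+O(H_i),\qquad\tfrac d{dt}\rho_i^2=O(H_i).\tag{23}$$

We prove by induction on $i\ge3$ that there is a time $S_i$ such that

- **(a)** $H_i\le\varepsilon_i\rho_i$ on $[t_0,S_i]$;
- **(b)** $\rho_i\gtrsim D_i$ on a subinterval of $[t_0,S_i]$ of length $\gtrsim D_i^2$;
- **(c)** $\|x_{[i]}\|\lesssim1$ after $S_i$.

Statement (b) for $i=n$ proves the theorem.

*Step 1: the direction of $y_i$.* On any interval $[t_0,t]$ on which $H_i\le\varepsilon_i\rho_i$, we claim that
$$\hat y_i=\hat a_i+O(\sqrt{\varepsilon_i}).\tag{24}$$
Indeed, $\rho_i\ge1/\varepsilon_i$ and $\pi_{ij}=\pi_{y_i}+O(\varepsilon_i)$ there. During one period, of length $P$, the direction $\hat y_i$ varies by $O(\varepsilon_i)$. By (6), the increment of $\hat a_i^\top\hat y_i$ over that period is
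$$\frac{\kappa_iP}{\rho_i}\Big(\|a_i\|\,\|\pi_{y_i}\hat a_i\|^2+O(\varepsilon_i)\Big),$$
with $y_i$ evaluated at the start of the period. This is positive whenever $\|\pi_{y_i}\hat a_i\|\ge C\sqrt{\varepsilon_i}$. Starting from (22), induction over the periods gives (24).

*Step 2: up to time $S_{i-1}$.* We show that
$$H_i\le\varepsilon_i\rho_i\ \text{ on }[t_0,S_{i-1}],\qquad\rho_i(S_{i-1})\gtrsim D_i.\tag{25}$$

First let $i=3$. By Theorem 1, $\|x_2\|\le C\theta_2R$ at all times, and $\|x_2\|\le1$ after $S_2:=C\theta_2^2R^2$. Since $h_{31}=0$, equation (8) gives $\frac d{dt}\rho_3^2=O(1)$. Thus $\rho_3\ge\theta_3R/2$ and $H_3\le C\varepsilon_2\rho_3$ on $[t_0,S_2]$, which proves (25).

Now let $i\ge4$. At $t_0$, the inequality $H_i\le\varepsilon_i\rho_i$ holds strictly, by (22) and (23). Suppose that it holds on $[t_0,t]$, where $t\le S_{i-1}$. We have
$$h_{i,i-1}=-h_{i2}=\tfrac12E_{i-1},\qquad r_{i,i-1}^*-r_{i2}^*=-r_{i-1,2}^*.$$
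Using (23) and (24) for both $i-1$ and $i$, equation (8) becomes
$$\tfrac d{dt}\rho_i^2=\tfrac12\kappa_i\rho_{i-1}\Big(-\hat a_{i-1}^\top\pi_{a_i}r_{i-1,2}^*+O(\sqrt{\varepsilon_i})\Big).$$

By (21), the periodic term has positive mean. Integrate its zero-mean part by parts, using $|\dot\rho_{i-1}|\le C\le C\varepsilon_{i-1}\rho_{i-1}$. This gives
$$\rho_i^2(t)\ge F(t)-C\big(\rho_{i-1}(t)+\rho_{i-1}(t_0)\big),\qquad F(t):=\rho_i^2(t_0)+c\int_{t_0}^t\rho_{i-1}\,d\tau.$$
On the other hand, (22), (23) and (a) for $i-1$ give
$$\rho_{i-1}^2(t)\le\rho_{i-1}^2(t_0)+C\varepsilon_{i-1}\int_{t_0}^t\rho_{i-1}\,d\tau\le C\varepsilon_{i-1}F(t).$$
Since $F\gtrsim R^2$, it follows that $\rho_i^2\ge F/2$ for large $R$. Consequently,
$$H_i\le C\rho_{i-1}\le C\sqrt{\varepsilon_{i-1}}\,\rho_i\le\tfrac12\varepsilon_i\rho_i.$$
By continuity, the inequality $H_i\le\varepsilon_i\rho_i$ extends to $S_{i-1}$. Statement (b) for $i-1$ then gives $\rho_i^2(S_{i-1})\gtrsim D_{i-1}^3=D_i^2$, which proves (25).

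*Step 3: after time $S_{i-1}$.* From then on, $\|x_{[i-1]}\|\lesssim1$, so $H_i\le K$ for some $K$ independent of $R$. Let $S_i$ be the first later time at which $\rho_i=K/\varepsilon_i$. It exists by (25) and Theorem 1, and (a) holds by construction.

By (23), $|\frac d{dt}\rho_i^2|\le CK$ on $[S_{i-1},S_i]$. Together with (25), this gives (b). Finally, $\|x_{[i]}(S_i)\|\lesssim1$, and Theorem 1 restarted at $S_i$ gives (c). ∎

**Example 1.** Put $a_3^0=(1,0,0)$ and $b_3^0=(0,1,0)$, and define
$$a_i^0=a_{i-1}^0+b_{i-1}^0,\qquad b_i^0=a_i^0+\tfrac12b_{i-1}^0\qquad(i\ge4).$$
Take $p_1^0=0$, $p_2^0=(1,-1,0)$ and $p_i^0=p_2^0+b_i^0$ for $i\ge3$. Let $p^*(t)$ be this configuration rotated about the third axis by the angle $\sin t$. The motion is rigid and every edge has a PE bearing. The formation is therefore relaxed bearing rigid in the sense of Tang et al. (2021).

Time averaging multiplies all positions by the positive mean of $\cos(\sin t)$. Hence $a_i,b_i$ are that same multiple of $a_i^0,b_i^0$. The recursion preserves the linear independence of $a_i^0$ and $b_i^0$. Since $a_i=a_{i-1}+b_{i-1}$,
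$$a_{i-1}^\top\pi_{a_i}b_{i-1}=-\|\pi_{a_i}b_{i-1}\|^2<0.$$
So (21) holds.

Draw the initial error uniformly from the ball of radius $R$. By Theorems 1 and 3, the expected overshoot has order $R^\alpha$ and the expected settling time has order $R^{2\alpha}$. For four agents these are $R^{3/2}$ and $R^3$, and for seven agents they are $R^{81/16}$ and $R^{81/8}$.

Now let each branching agent ignore one of its two neighbors, using gains that satisfy Assumption 1 on the resulting tree. The same motion remains admissible, and the two orders become $R$ and $R^2$ for every $n$.

## 7 Conclusion

For the control law (4), under Assumption 1 and over admissible desired formations, the branching depth $\ell$ determines the worst-case transient. The overshoot has order $R^{(3/2)^\ell}$, and the settling time has the order of its square. Exponential stability is semi-global outside a null set of initial errors, but additional bearing measurements can make the recovery from a large error much slower.

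The results are asymptotic in $R$ for a fixed graph, and the constants have not been optimized. A particular formation may have a smaller transient than the worst case. The lower bounds concern constant gains and do not cover the time-varying gains of Bouazza et al. (2026).

## Appendix A Technical lemmas

The first lemma uses a standard volume argument for flows, as in Aizenman (1978).

**Lemma A.1.** For every $C^2$ desired formation, almost every initial error gives a regular solution on $[0,\infty)$.

**Proof.** Fix a horizon $t_1$ and a bounded set of initial errors. The error dynamics are linear, apart from a term that is bounded on $[0,t_1]$. Solutions therefore remain in a bounded set, their relative positions are uniformly Lipschitz, and they continue until a collision. On the open set of initial errors with no collision up to time $t$, the flow is a diffeomorphism onto its image. Its Jacobian determinant is $\exp(-3t\sum_id_i)$.

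The initial errors for which regularity fails at time zero form a null set. Suppose that it first fails in $(0,t_1]$. At the last earlier multiple of $\varepsilon$, some distinct agents satisfy
$$\|r_{ij}\|\le C\varepsilon\quad\text{or}\quad\|r_{ij}\times r_{ik}\|\le C\varepsilon.$$
At a fixed time, these conditions select a volume $O(\varepsilon^2)$ within a bounded set of states. Indeed, the second confines $r_{ik}$ to a cylinder of radius $C\varepsilon/\|r_{ij}\|$, and $\|r\|^{-2}$ is locally integrable in $\mathbb R^3$.

There are $O(1/\varepsilon)$ such times, so the exceptional initial errors have measure $O(\varepsilon)$. Let $\varepsilon\to0$, and take a countable union over horizons and bounded sets. ∎

**Lemma A.2.** Let $\tau\ge1$. Suppose that, on $[t_0,t_0+\tau]$, the desired positions $p_1^*,\dots,p_k^*$ coincide with $2\pi$-periodic functions of zero mean that are bounded by $K$, together with their derivatives. If a regular solution satisfies $\|\dot e_i\|\le K$ on this interval for $i\le k$, then
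$$\|e_i(t)-e_i(t_0)\|+\|y_i(t)-y_i(t_0)\|\le C\sqrt\tau\qquad(2\le i\le k)$$
on the same interval. The constant $C$ depends only on $K$, the graph and the gains.

**Proof.** It suffices to bound the displacement of $e_i$. We use induction, starting from $e_1=0$. Suppose that the bound holds for the neighbors of $i$. Place a ball of radius $C_1\sqrt\tau$ around each $e_j(t_0)$, $j\in\mathcal N_i$. For large $C_1$, whenever $e_i$ is outside these balls, we have $\|r_{ij}\|\ge\sqrt\tau$ and hence $\|\dot\pi_{ij}\|\le C/\sqrt\tau$.

Each $r_{ij}^*$ has a bounded primitive. Integration by parts in (6) shows that $y_i$ moves by at most $C\sqrt\tau$ during any time interval that $e_i$ spends outside the balls. Since $e_i=y_i-w_i+\bar e_i$, the error $e_i$ moves by at most $C_2\sqrt\tau$ during such an interval.

Consider the range of $t\mapsto\|e_i(t)-e_i(t_0)\|$. The values taken while $e_i$ is in a ball lie in $m_i$ intervals of length $2C_1\sqrt\tau$. Removing these leaves at most $m_i+1$ intervals. Each is crossed while $e_i$ is outside the balls, so each has length at most $C_2\sqrt\tau$. The whole range therefore has length $O(\sqrt\tau)$. ∎

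**Lemma A.3.** Let $Y$ differ from $y_i$ by a constant vector, and let $A,L>0$ and $0<\varepsilon\le1$. Suppose that, at some time, $\|Y\|\ge L$ and
$$r_{ij}^*=A\big(\beta_j+O(\varepsilon)\big),\qquad r_{ij}=Y-L\big(\beta_j+O(\varepsilon)\big),\qquad\beta_j=O(1)$$
for all $j\in\mathcal N_i$. Then, at that time,
$$\tfrac d{dt}\|Y\|^2\ge AL\Big(c\sum_{j\in\mathcal N_i}\|\hat Y\times\beta_j\|^2-C\varepsilon\Big),$$
where $c,C$ depend only on $\kappa_i$, $m_i$ and the implied constants.

**Proof.** Since $\pi_{ij}r_{ij}=0$, we have $\pi_{ij}Y=L(\pi_{ij}\beta_j+O(\varepsilon))$. By (6),
$$\tfrac12\tfrac d{dt}\|Y\|^2=\kappa_i\operatorname{av}_j(\pi_{ij}Y)^\top r_{ij}^*=\kappa_iAL\big(\operatorname{av}_j\|\pi_{ij}\beta_j\|^2+O(\varepsilon)\big).$$
Also, $\|Y\|\ge L$ gives $\|\pi_{ij}\hat Y\|\le\|\pi_{ij}\beta_j\|+O(\varepsilon)$. Inequality (1) then yields $\|\hat Y\times\beta_j\|\le C(\|\pi_{ij}\beta_j\|+\varepsilon)$, and the claim follows. ∎
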